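# Shallow Univariate ReLU Networks and Natural Cubic Splines: Row Space, Quadrature, & Implicit Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

The central implicit regularization result of Sahs et al. [8] says that a shallow univariate ReLU network with fixed, evenly spaced breakpoints, trained by gradient flow from a flat initialization, learns the natural cubic spline interpolant as its width grows. We give a short proof that works entirely at finite width. The curvature of a natural spline, sampled at the breakpoints, lies exactly in the row space of the feature matrix, whichever way the neurons face. The trapezoid rule, a two-dimensional estimate and a small correction of the labels then finish the argument.

The statement needs care. If the breakpoints stay in a fixed bounded window, it is false, as earlier work has noted and as we show by an exact example. We prove it when the window grows and a fixed fraction of the neurons is active on all data. The error is $O(h^2+1/L)$ for spacing $h$ and window length $L$. On a fixed window, the same proof gives error $O(h^2)$ after an affine correction.

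## 1 Introduction

An overparametrized network can fit its training data in many ways. Which fit does training select? Sahs et al. [8, Theorem 6 and Corollary 4] answer this for shallow univariate ReLU networks in the kernel regime, where the breakpoints are held fixed. Gradient flow selects the delta-slopes of least Euclidean norm. For evenly spaced breakpoints, the infinite-width limit is then identified with the solution of

$$\min_f \int_{-\infty}^{\infty} f''(x)^2\,dx \quad\text{s.t.}\quad f(x_n)=y_n\ \ \forall n\in[N], \tag{1}$$

which is the natural cubic spline. We take this pair of statements as the main theorem.

Results of this kind also appear in [11, 3, 5, 6]. Those treatments set up a variational problem for an infinitely wide network and determine what its parameter norm means in function space. A further argument is then needed to connect that problem to finite networks. We go in the opposite direction: we start from the spline, write down a finite network close to it, and check that training returns that network.

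Liang and Montúfar [6] point out that the natural spline conclusion overlooks the affine part of the function. Indeed, the proof in [8] keeps the breakpoints in a fixed interval, and read that way the conclusion is false (Proposition 1). There are two natural repairs. One can let the breakpoints spread along the line, as the integral in (1) suggests, or one can supply the affine part separately, as in [5]. We prove both.

**Main Contributions**

- *A Finite-Width Proof.* We use no limiting kernel, infinite-width model or representation cost. The proof needs only calculus and linear algebra, and relies on no cited result.
- *Rates, Arbitrary Orientations and Interpolation.* The proof gives error bounds and allows any orientations within the range of the data. Zero training loss, which [8] assumes, becomes a conclusion.
- *The Role of the Hypotheses.* A two-point example shows that neither the growing window nor the condition on active neurons can simply be dropped, and that the rate $1/L$ is sharp.

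## 2 Theoretical Results

### 2.1 The Kernel Regime: From Gradient Flow to the Row Space

Fix inputs $x_1<\dots<x_N$ with $N\ge2$, and labels $\mathbf y\in\mathbb R^N$. Nothing is lost here: repeating a datapoint does not change the set of interpolants, and for $N=1$ problem (1) has no unique solution. A network with breakpoints $\beta_i$, orientations $s_i\in\{\pm1\}$ and delta-slopes $\mu_i$ computes

$$\hat f(x;\boldsymbol\mu)\triangleq\sum_{i=1}^H\mu_i\phi_i(x),\qquad \phi_i(x)\triangleq\big(s_i(x-\beta_i)\big)_+ .$$

The features in [8] are $s_i\phi_i$. This sign change affects neither $\|\boldsymbol\mu\|_2$ nor the learned function. As in the theorem of [8], there is no output bias and only $\boldsymbol\mu$ is trained. With $\Phi_{ni}\triangleq\phi_i(x_n)$, gradient flow on the squared loss is

$$\dot{\boldsymbol\mu}=\Phi^\top(\mathbf y-\Phi\boldsymbol\mu),\qquad\boldsymbol\mu(0)=\mathbf 0. \tag{2}$$

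**Theorem 1.** *The flow (2) converges to a limit $\boldsymbol\mu^*$ that is linear in $\mathbf y$. If $\Phi\boldsymbol\mu=\mathbf y$ is solvable, then $\boldsymbol\mu^*$ is its only solution in the row space of $\Phi$, and its unique solution of least Euclidean norm.*

Write $\hat f_{\mathbf y}\triangleq\hat f(\cdot;\boldsymbol\mu^*)$ for the learned function. Call a network *reachable* if its vector of delta-slopes lies in the row space of $\Phi$. Theorem 1 gives a way to recognize the outcome of training: **a reachable network that interpolates $\mathbf y$ is $\hat f_{\mathbf y}$.**

### 2.2 Implicit Regularization: From the Row Space to Natural Splines

A *natural cubic spline* is a function $S\in C^2(\mathbb R)$ whose second derivative is affine between consecutive inputs and zero outside $(x_1,x_N)$. The next fact is classical [4, 1].

**Lemma 1.** *Exactly one natural cubic spline $S_{\mathbf y}$ interpolates $\mathbf y$. It is linear in $\mathbf y$, and it is the unique solution of (1) among functions with a locally absolutely continuous derivative.*

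From now on the breakpoints $a=\beta_1<\dots<\beta_H=b$ have constant spacing $h\le1$, and the *window* $[a,b]$ contains the inputs. Its length is $L\triangleq b-a=(H-1)h$. Neuron $i$ is *active on all data* if $\phi_i(x_n)>0$ for every $n$.

Fix $\kappa>0$ and any interval $I=[-R,R]$ containing the inputs. Let $\|\cdot\|$ be the supremum norm on $I$, and $|\cdot|$ the maximum norm of a vector. The positive constants $C,h_0,L_0$, and those implicit in $O(\cdot)$, depend only on the inputs, $R$ and $\kappa$. The value of $C$ may change from line to line.

**Theorem 2.** *There are $C,h_0,L_0$ such that the following hold for all labels and all $h\le h_0$.*

*(a) If $L\ge L_0$ and at least $\kappa H$ neurons are active on all data, then $\hat f_{\mathbf y}$ interpolates $\mathbf y$ and*
$$\|\hat f_{\mathbf y}-S_{\mathbf y}\|\le C\,(h^2+1/L)\,|\mathbf y|.$$

*(b) For any window and any orientations, there is an affine function $p$ such that $\hat f_{\mathbf y-p(\mathbf x)}+p$ interpolates $\mathbf y$ and*
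$$\|\hat f_{\mathbf y-p(\mathbf x)}+p-S_{\mathbf y}\|\le C\,h^2\,|\mathbf y|.$$
*Among interpolating networks with a free affine term, this one minimizes $\|\boldsymbol\mu\|_2$.*

Here $p(\mathbf x)\triangleq(p(x_n))_{n=1}^N$. Since $R$ is arbitrary, part (a) and Lemma 1 give the infinite-width statement.

**Corollary 1.** *Let $H\to\infty$ with $h\to0$ and $L\to\infty$, keeping at least a fixed positive fraction of the neurons active on all data. Then $\hat f_{\mathbf y}$ converges, uniformly on compact sets, to the natural cubic spline, the global minimizer of (1).*

**Implications.** Once $L$ is large, the condition on active neurons holds for alternating orientations, and for right-facing neurons on a symmetric window. For independent fair signs it holds with probability tending to one. Taking $L=H^{2/3}$ gives error $O(H^{-2/3})$.

On a fixed window, part (b) and linearity give
$$\hat f_{\mathbf y}-S_{\mathbf y}=\big(\hat f_{p(\mathbf x)}-p\big)+O(h^2|\mathbf y|)\quad\text{on } I.$$
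So the only obstruction to the natural spline is the error that the network makes when trained on a straight line.

### 2.3 Bounded Windows: A Two-Point Example

**Proposition 1.** *Let the inputs be $0$ and $1$, and let $h\to0$.*

*(a) Suppose the neurons active on all data have their breakpoints in a fixed bounded interval. Whatever the orientations, $\hat f_{\mathbf y}(\frac12)\to S_{\mathbf y}(\frac12)$ fails for at least one of $\mathbf y=(1,0)$ and $\mathbf y=(0,1)$.*

*(b) Take the window $[-A,A]$ with $A\ge1$, all $s_i=+1$, and $\mathbf y=(0,1)$. Then $\hat f_{\mathbf y}$ interpolates for small $h$, but*
$$\hat f_{\mathbf y}(\tfrac12)-S_{\mathbf y}(\tfrac12)\longrightarrow-\frac{3}{12A+16}.$$

Part (a) covers every fixed window. It also covers growing windows whose outer neurons all face away from the data. Part (b) shows that the term $1/L$ in Theorem 2 cannot be improved.

The gap in the argument of [8] is that $\boldsymbol\mu$ determines the affine part of a network as well as its curvature. In (1), the affine part can be chosen freely.

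**Comparison with Earlier Work**

1. Williams et al. [11] obtain cubic splines from the limiting kernel. Bach [2] and Liang and Montúfar [6] compute the infinite-width norm for symmetric orientations, including its boundary terms. Their formulas already suggest that these terms fade on a long window. Our proof never computes them.
2. Jin and Montúfar [5] prove the closest result, for random breakpoints with adjusted labels or a skip connection. The adjustment in Theorem 2(b) is their idea. They compare the finite minimum-norm problem with an infinite one, which they then translate into function space. We replace both stages by the identity (5) below and one quadrature. They also treat a moving first layer and multivariate inputs, which lie outside the theorem considered here.
3. Heiss et al. [3] also build a network from the curvature of a spline, and use it as a competitor in a minimization problem. The observation that shortens our proof is that, for a *natural* spline, such a network is already the exact outcome of training on its own values.
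4. The tools are standard. Theorem 1 is folklore [12]. Taylor's formula is read as a ReLU expansion in [9, 2]. The expansions (4) belong to classical spline theory [1], and Theorem 2(b) is related to discrete splines [7]. Making the affine part free in a limit parallels Wahba's diffuse prior [10].

**Conclusions.** The natural boundary conditions allow the curvature of a spline to be assembled from the left or from the right, which makes it reachable for any orientations. Neurons among the data supply this curvature with error $O(h^2)$. Distant neurons supply the affine part with error $O(1/L)$.

## 3 Proofs of Theoretical Results

### 3.1 Gradient Flow and the Row Space

*Proof of Theorem 1.* The row space $\mathcal R=(\ker\Phi)^\perp$ contains $\Phi^\top\mathbf y$, and $\Phi^\top\Phi$ restricts to a positive definite map of $\mathcal R$. Hence exactly one $\boldsymbol\mu^*\in\mathcal R$ satisfies $\Phi^\top\Phi\boldsymbol\mu^*=\Phi^\top\mathbf y$, and it is linear in $\mathbf y$. The flow stays in $\mathcal R$ and reads $\dot{\boldsymbol\mu}=-\Phi^\top\Phi(\boldsymbol\mu-\boldsymbol\mu^*)$, so it converges to $\boldsymbol\mu^*$.

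If $\Phi\boldsymbol\mu=\mathbf y$, then $\boldsymbol\mu-\boldsymbol\mu^*\in\ker\Phi^\top\Phi=\ker\Phi=\mathcal R^\perp$. Thus $\Phi\boldsymbol\mu^*=\mathbf y$, no other solution lies in $\mathcal R$, and $\|\boldsymbol\mu\|_2^2=\|\boldsymbol\mu^*\|_2^2+\|\boldsymbol\mu-\boldsymbol\mu^*\|_2^2$. □

The reachable networks form the vector space of functions

$$F_{\mathbf c}(x)\triangleq h\sum_{i=1}^H\Big(\sum_{n=1}^Nc_n\phi_i(x_n)\Big)\phi_i(x),\qquad\mathbf c\in\mathbb R^N. \tag{3}$$

### 3.2 Natural Cubic Splines

Let $S$ be a natural cubic spline, and let $c_n$ be the jump in the slope of $S''$ at $x_n$. Since $S''$ vanishes on both tails, we can rebuild it from these jumps starting at either end:

$$S''(\beta)=\sum_nc_n(\beta-x_n)_+=\sum_nc_n(x_n-\beta)_+ . \tag{4}$$

Subtracting the two sums gives $\sum_nc_n(x_n-\beta)=0$ for all $\beta$. Hence $\langle\mathbf c,p(\mathbf x)\rangle=0$ for every affine $p$.

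*Proof of Lemma 1.* Let $e$ vanish at the inputs and have a locally absolutely continuous derivative. Taylor's formula gives
$$0=e(x_n)=e'(x_1)(x_n-x_1)+\int_{x_1}^{x_N}(x_n-\beta)_+\,e''(\beta)\,d\beta .$$
Multiplying by $c_n$ and summing yields $\int S''e''=0$.

If $S$ itself vanishes at the inputs, taking $e=S$ shows that $S$ is affine, hence zero. Natural cubic splines form a space of dimension $N$, parametrized by $S''(x_2),\dots,S''(x_{N-1})$ and two constants of integration. Evaluation at the inputs is therefore a linear bijection onto $\mathbb R^N$.

For any interpolant $f$, taking $e=f-S_{\mathbf y}$ gives $\int (f'')^2=\int (S_{\mathbf y}'')^2+\int (e'')^2$. The last term vanishes only if $e$ is affine, hence zero. □

### 3.3 Implicit Regularization

**Lemma 2** (the curved part). *There are a vector $\mathbf c(\mathbf y)$ and an affine function $p_{\mathbf y}$, both linear in $\mathbf y$, such that*
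$$\|F_{\mathbf c(\mathbf y)}+p_{\mathbf y}-S_{\mathbf y}\|\le Ch^2|\mathbf y|,\qquad\|p_{\mathbf y}\|\le C|\mathbf y|.$$

*Proof.* Put $S=S_{\mathbf y}$ and take $\mathbf c=\mathbf c(\mathbf y)$ from (4). By linearity, $S$, $S'$, $S''$ and the slopes of $S''$ are $O(|\mathbf y|)$ on $I$. The two sums in (4) correspond to the two orientations, so for every neuron

$$\sum_nc_n\phi_i(x_n)=S''(\beta_i). \tag{5}$$

Thus $F_{\mathbf c}=h\sum_iS''(\beta_i)\phi_i$. Define
$$p_{\mathbf y}(x)\triangleq S(x_1)+S'(x_1)(x-x_1)+h\sum_{i:\,s_i=-1}S''(\beta_i)(x-\beta_i).$$
The sum has $O(1/h)$ nonzero terms, so $\|p_{\mathbf y}\|\le C|\mathbf y|$.

Fix $x\in I$ and let $q(\beta)\triangleq S''(\beta)(x-\beta)_+$. The identity $(\beta-x)_++(x-\beta)=(x-\beta)_+$ and Taylor's formula for $S$ give
$$F_{\mathbf c}(x)+p_{\mathbf y}(x)-S(x)=h\sum_iq(\beta_i)-\int_a^bq(\beta)\,d\beta .$$
Since $q(a)=q(b)=0$, this is the error of the trapezoid rule. Integrating by parts twice, the error on a cell $[t,t+h]$ equals $\frac12\int_t^{t+h}(\beta-t)(t+h-\beta)\,dq'(\beta)$. The total is therefore at most $h^2/8$ times the total variation of $q'$. That variation is $O(|\mathbf y|)$, because $q$ is continuous, is supported in $[x_1,x_N]$, and consists there of at most $N$ quadratic pieces with coefficients $O(|\mathbf y|)$. □

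**Lemma 3** (the affine part). *Suppose that $L\ge2/\kappa$ and at least $\kappa H$ neurons are active on all data. For each affine $p$ there is a reachable network $G_p$, linear in $p$, with $\|G_p-p\|\le C\|p\|/L$.*

*Proof.* Let $J$ be the set of neurons active on all data. For $\mathbf d=(d_1,0,\dots,0,d_N)$, define the affine functions
$$\ell(\beta)\triangleq d_1(x_1-\beta)+d_N(x_N-\beta),\qquad P_{\mathbf d}(x)\triangleq h\sum_{i\in J}\ell(\beta_i)(x-\beta_i).$$
Consider a neuron with $\beta_i\notin I$. Either $i\in J$ and $\phi_i(x)=s_i(x-\beta_i)$ on $I$, or $i\notin J$ and $\phi_i=0$ on $I$. In both cases it contributes equally to $F_{\mathbf d}$ and $P_{\mathbf d}$ on $I$. The remaining $O(1/h)$ neurons contribute $O(h|\mathbf d|)$ each, so

$$\|F_{\mathbf d}-P_{\mathbf d}\|\le C|\mathbf d|. \tag{6}$$

Let $k$ be the size of $J$, so that $kh\ge\kappa L$ and $k\ge2$. The breakpoints indexed by $J$ are at least $h$ apart. Their variance is thus at least that of $k$ consecutive grid points, which is $h^2(k^2-1)/12\ge\kappa^2L^2/16$. Let $\bar\beta$ be their mean and $m$ the slope of $\ell$. Then

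$$d_1P_{\mathbf d}(x_1)+d_NP_{\mathbf d}(x_N)=h\sum_{i\in J}\ell(\beta_i)^2\ \ge\ \kappa L\Big(\ell(\bar\beta)^2+\frac{\kappa^2L^2m^2}{16}\Big)\ \ge\ \frac{L|\mathbf d|^2}{C}.$$

The last inequality holds because $x_1$, $x_N$ and $\bar\beta$ all lie in the window, so that
$$(x_N-x_1)|\mathbf d|=\max\{|\ell(x_1)|,|\ell(x_N)|\}\le|\ell(\bar\beta)|+L|m|.$$

It follows that $|\mathbf d|\le C\|P_{\mathbf d}\|/L$. In particular $\mathbf d\mapsto P_{\mathbf d}$ is injective, hence a bijection onto the two-dimensional space of affine functions. Choose $\mathbf d$ with $P_{\mathbf d}=p$, set $G_p\triangleq F_{\mathbf d}$, and apply (6). □

*Proof of Theorem 2.* Define a linear map $T$ from labels to functions by
$$T\mathbf y\triangleq F_{\mathbf c(\mathbf y)}+G_{p_{\mathbf y}}\ \text{ in case (a)},\qquad T\mathbf y\triangleq F_{\mathbf c(\mathbf y)}+p_{\mathbf y}\ \text{ in case (b)}.$$
Lemmas 2 and 3 give $\|T\mathbf y-S_{\mathbf y}\|\le\varepsilon|\mathbf y|$ for all $\mathbf y$, where $\varepsilon=C(h^2+1/L)$ in case (a) and $\varepsilon=Ch^2$ in case (b). Choose $h_0$ and $L_0\ge2/\kappa$ so that $\varepsilon\le\frac12$.

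Evaluating at the inputs, the linear map $\mathbf z\mapsto(T\mathbf z)(\mathbf x)$ is within $\varepsilon$ of the identity on $\mathbb R^N$, so it is invertible. Choose $\mathbf z$ such that $T\mathbf z$ interpolates $\mathbf y$. Then $|\mathbf z-\mathbf y|\le\varepsilon|\mathbf z|$, so $|\mathbf z|\le2|\mathbf y|$, and
$$\|T\mathbf z-S_{\mathbf y}\|\le\|T\mathbf z-S_{\mathbf z}\|+\|S_{\mathbf z-\mathbf y}\|\le C\varepsilon|\mathbf y|.$$

In case (a), $T\mathbf z$ is reachable and interpolates $\mathbf y$, so it is $\hat f_{\mathbf y}$.

In case (b), put $p=p_{\mathbf z}$. Then $T\mathbf z-p$ is reachable and interpolates $\mathbf y-p(\mathbf x)$, so it is $\hat f_{\mathbf y-p(\mathbf x)}$. Its delta-slopes are $\boldsymbol\mu=h\Phi^\top\mathbf c(\mathbf z)$. If also $\Phi\tilde{\boldsymbol\mu}+\tilde p(\mathbf x)=\mathbf y$ with $\tilde p$ affine, then
$$\langle\boldsymbol\mu,\tilde{\boldsymbol\mu}-\boldsymbol\mu\rangle=h\langle\mathbf c(\mathbf z),(p-\tilde p)(\mathbf x)\rangle=0,$$
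so $\|\tilde{\boldsymbol\mu}\|_2\ge\|\boldsymbol\mu\|_2$. □

### 3.4 Bounded Windows

*Proof of Proposition 1.* With two inputs, $S_{\mathbf y}$ is the line through the data.

(a) The network $F_{(1,1)}$ has delta-slopes $\mu_i=h(\phi_i(0)+\phi_i(1))\ge0$. These vanish for breakpoints outside a fixed bounded interval, so the labels $\mathbf y^h\triangleq(F_{(1,1)}(0),F_{(1,1)}(1))$ stay bounded. The network is reachable, so it equals $\hat f_{\mathbf y^h}$.

By convexity, every gap $\frac12(\phi_i(0)+\phi_i(1))-\phi_i(\frac12)$ is nonnegative. For $0<\beta_i<1$ the gap equals $\frac12\min\{\beta_i,1-\beta_i\}$, and $\mu_i\ge h\min\{\beta_i,1-\beta_i\}$. Hence
$$S_{\mathbf y^h}(\tfrac12)-\hat f_{\mathbf y^h}(\tfrac12)\ \ge\ \frac h2\sum_{0<\beta_i<1}\min\{\beta_i,1-\beta_i\}^2\longrightarrow\frac1{24}.$$
The left side is linear in the labels, which are bounded. So the error cannot tend to zero for both basis vectors.

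(b) By convergence of Riemann sums,
$$h\Phi\Phi^\top\to K=\begin{pmatrix}A^3/3&A^3/3+A^2/2\\A^3/3+A^2/2&(A+1)^3/3\end{pmatrix},\qquad\det K=\frac{A^3(3A+4)}{36}>0.$$
For small $h$ the learned network therefore interpolates, and its coefficients in (3) tend to $\mathbf c=K^{-1}\mathbf y$. In particular $c_2=12/(3A+4)$. The pointwise limit of $\hat f_{\mathbf y}$ is
$$f(x)=\int_{-A}^A\big(c_1(-\beta)_++c_2(1-\beta)_+\big)(x-\beta)_+\,d\beta .$$
It satisfies $f(0)=0$, $f(1)=1$ and $f''(x)=c_2(1-x)$ on $(0,1)$. On that interval, therefore, $f(x)=x+\frac{c_2}{6}\big((1-x)^3-(1-x)\big)$, which gives $f(\frac12)-\frac12=-c_2/16=-3/(12A+16)$. □

## References

[1] J. H. Ahlberg, E. N. Nilson, J. L. Walsh. *The Theory of Splines and Their Applications.* Academic Press, 1967.

[2] F. Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

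[3] J. Heiss, J. Teichmann, H. Wutte. How implicit regularization of ReLU neural networks characterizes the learned function, Part I: the 1-D case of two layers with random first layer. arXiv:1911.02903, 2019.

[4] J. C. Holladay. A smoothest curve approximation. *Mathematical Tables and Other Aids to Computation* 11, 1957.

[5] H. Jin, G. Montúfar. Implicit bias of gradient descent for mean squared error regression with two-layer wide neural networks. *Journal of Machine Learning Research* 24, 2023. arXiv:2006.07356.

[6] S. Liang, G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988, 2024.

[7] O. L. Mangasarian, L. L. Schumaker. Discrete splines via mathematical programming. *SIAM Journal on Control* 9, 1971.

[8] J. Sahs, R. Pyle, A. Damaraju, J. Ortega Caro, O. Tavaslioglu, A. Lu, A. Patel. Shallow univariate ReLU networks as splines: initialization, loss surface, Hessian, & gradient flow dynamics. arXiv:2008.01772, 2020.

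[9] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? arXiv:1902.05040, 2019.

[10] G. Wahba. Improper priors, spline smoothing and the problem of guarding against model errors in regression. *Journal of the Royal Statistical Society, Series B* 40, 1978.

[11] F. Williams, M. Trager, C. Silva, D. Panozzo, D. Zorin, J. Bruna. Gradient dynamics of shallow univariate ReLU networks. *NeurIPS*, 2019. arXiv:1906.07842.

[12] C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals. Understanding deep learning requires rethinking generalization. *ICLR*, 2017.
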